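# The Distribution of Fund Skill under Informed Flows and Informed Exit

Claude

*Autonomous unpublished manuscript*

JEL Classification: G11, G23, C14, C33.
Keywords: Mutual fund skill, survivorship bias, feedback, random coefficients, minimax rates

**ABSTRACT**

We ask whether the joint distribution of skill and scalability can be recovered when fund flows and fund closures depend, in unknown ways, on past returns and on true skill. We consider $n$ funds observed continuously over a fixed period. Alpha is linear in log size, tails are light, the exit hazard is bounded, and funds are independent given the benchmark. If exogenous benchmark returns move fund size, the distribution is identified, and we find the exact minimax rates. The moment of order $j$ in the gross alpha and $k$ in the size coefficient has rate $n^{-1/(2^{j+2k}+1)}$. The whole distribution has rate $(\log\log n)^{-1/2}$, as does the share of skilled funds under a bounded density. If exit is random, every moment has an exactly unbiased root-$n$ estimator, however well informed the flows are.

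## I Introduction

Since Berk and Green (2004), a fund manager has been described by two numbers: the alpha on the first dollar and the speed at which alpha falls with size. Barras, Gagliardini, and Scaillet (2018, 2022; BGS hereafter) estimate how these numbers vary across funds without specifying their distribution. They run one regression per fund and remove the error-in-variable bias by an expansion for long histories.

In the economy that motivates these measures, however, the market chooses both the regressor and the length of the history. Money moves toward funds that look good, and funds that look bad are closed. Investors and sponsors may also know things about the manager that returns do not show. The resulting biases are well documented (e.g., Brown et al. (1992), Linnainmaa (2013), Pastor, Stambaugh, and Taylor (2015)). They raise a basic question: can the skill distribution be learned without a model of flows and closures?

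We answer this question for a continuously observed panel of fixed length, in which alpha is linear in log size and funds are independent given the benchmark. Subject to moment bounds and a bounded exit hazard, flows and exit may depend on true skill and on the whole history. Our identifying assumption is that exogenous benchmark returns move assets under management, and that flows do not undo this effect instantly.

We obtain three results. First, the joint distribution is identified from an arbitrarily short period and one benchmark path. We construct an estimator of every joint moment of the gross alpha and the size coefficient, and prove that its rate is optimal. For the first four moments of the gross alpha, the rates are $n^{-1/3}$, $n^{-1/5}$, $n^{-1/9}$, and $n^{-1/17}$. Second, the optimal rate for the distribution is $(\log\log n)^{-1/2}$. Ordinary Gaussian deconvolution has rate $(\log n)^{-1/2}$ (Dedecker and Michel (2013)). Third, informed flows alone do not slow the estimation of moments. With random exit, each has a root-$n$ estimator with no bias at all.

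The closest work concerns short discrete-time panels. Chamberlain (2022) shows that feedback can leave even the mean of a random coefficient unidentified. Lee (2026) extends this result to continuous regressors and derives bounds, and Bonhomme (2026) surveys the area. Point identification of the distribution is obtained under forms of strict exogeneity by Arellano and Bonhomme (2012), Botosaru and Powell (2026), and Tang and Yu (2026). Laage (2020) treats endogeneity and selection for average effects by means of control variables. Wu and Carroll (1988) allow dropout to depend on the coefficients through a parametric model. We need no first-stage or selection equation beyond the benchmark exposure, but we do need high-frequency data. We know of no earlier minimax rates for this kind of attrition.

Two of our arguments have clear antecedents. The loss of a power at each moment is the mechanism of the lemma of Norris (1986), by which a small semimartingale must have small volatility. The unbiased estimator corrects its own residual sequentially, as in Deshpande et al. (2018).

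Section II presents the model and the method. Section III states the results, and Section IV concludes. All proofs are in the appendix.

## II Skill Measures with Informed Flows and Exit

### A The Model

#### A.1 Returns, Size, and Exit

Time runs over $[0,T]$. The benchmark shock $F$ is a standard Brownian motion common to all funds. Dropping the fund index, let $Y_t$ be the cumulative benchmark-adjusted return and $q_t$ the log size:

$$dY_t=\alpha_t\,dt+\sigma_t\,dW_t,\qquad \alpha_t=a-bq_t, \tag{1}$$

$$q_t=q_0+\gamma F_t+N_t,\qquad dN_t=d_t\,dt+\varsigma_t\,dW'_t, \tag{2}$$

with $Y_0=N_0=0$. The skill vector $\theta=(a,b)$ contains the first-dollar alpha and the size coefficient. Its distribution across the funds alive at date 0 is $G$. BGS measure size in levels. We use logs, as Chen et al. (2004) do, so that benchmark returns enter size additively.

The coefficient $\gamma$ is the exposure of size to the benchmark. It equals the fund's beta if flows have no instantaneous response to the benchmark. The process $N$ collects flows and the effect of the fund's own performance. The fund exits at date $\tau>0$.

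#### A.2 Assumptions

Fix $L\ge1$, $\bar\kappa>0$, and $0<T<\infty$. Write $\|\cdot\|_p$ for the $L^p$ norm.

**Assumption 1 (benchmark).** All processes are adapted to a filtration $(\mathcal F_t)$ in which $W$ and $W'$ are possibly correlated Brownian motions. The variables $\theta,q_0,\gamma$ and the whole path of $F$ are $\mathcal F_0$-measurable. Moreover, $1/L\le|\gamma|\le L$.

**Assumption 2 (tails).** We have $|q_0|\le L$. For all $p\ge2$ and $t\le T$, $\|\theta\|_p\le L\sqrt p$ and $\|\sigma_t\|_p,\|d_t\|_p,\|\varsigma_t\|_p\le Lp$.

**Assumption 3 (exit).** The date $\tau$ is an $(\mathcal F_t)$-stopping time with intensity $\kappa_t\in[0,\bar\kappa]$.

**Assumption 4 (sampling).** Given $F$, the $n$ funds are i.i.d., and $(\theta,q_0)$ is independent of $F$. We observe $F$ and, for each fund, $\gamma$, $\tau\wedge T$, and $(Y_t,q_t)$ for $t\le\tau\wedge T$.

Let $\mathcal P$ be the class of all such economies. Assumption 1 says that the benchmark is strictly exogenous: knowing its path does not help predict fund-level shocks. We treat betas and $\gamma$ as known because quadratic covariations reveal them in a continuous record. The processes $d_t,\varsigma_t,\sigma_t,\kappa_t$ are unknown. Each may depend on $\theta$, on private signals, and on the entire past.

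### B Overview of the Methodology

We estimate the moments
$$\mu_{jk}=E[\alpha_0^jb^k],$$
where $\alpha_0$ is the initial gross alpha. We call $w=j+2k$ the *weight* of the moment.

Suppose that we can measure a function of skill, with noise, over very short windows. Multiplying the measurement by the preceding return multiplies its mean by $\alpha$. Regressing successive measurements on the benchmark replaces one factor $\alpha$ by $b$. Each operation raises the weight by one.

Over a window of length $h$, returns and the benchmark move by about $\sqrt h$. Informed flows and exit shift conditional means by only about $h$. Each operation therefore has a bias of order $\sqrt h$, provided that its inputs have a bias of order $h$. The inputs must then come from windows of length $h^2$, which leads to a nested estimator. Appendix A.2 gives its formulas.

## III Main Results

### A The Moments

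**Proposition III.1** *Let $w=j+2k\ge1$. There are constants $0<c<C<\infty$, independent of $n$, such that*
$$c\,n^{-1/(2^w+1)}\le\inf_{\hat\mu}\sup_{\mathcal P}\|\hat\mu-\mu_{jk}\|_2\le C\,n^{-1/(2^w+1)}. \tag{3}$$
*The nested estimator attains the upper bound. The lower bound holds already when $q=F$ and $\sigma=1$, and $c$ does not depend on $T$.*

Proof. See Appendices A.3 and A.6. ■

**Table I. Minimax Rates with Informed Exit**

| Order of the moment | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Gross alpha | $n^{-1/3}$ | $n^{-1/5}$ | $n^{-1/9}$ | $n^{-1/17}$ |
| Size coefficient | $n^{-1/5}$ | $n^{-1/17}$ | $n^{-1/65}$ | $n^{-1/257}$ |

To understand the exponent, compare surviving funds with the same history in two economies. By Bayes' rule, a gap in a moment of weight $l+1$ acts as the volatility of a gap of weight $l$. Selective closures can push each gap toward zero at a bounded speed. They can therefore hold a gap with volatility $s$ at a size of about $s^2$.

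An initial gap $\varepsilon$ at weight $w$ thus appears in expected returns as $\varepsilon^{2^{w-1}}$. Closures can also erase it within a time of order $\varepsilon$. Each fund then supplies information of order $\varepsilon^{2^w+1}$, however long the sample period.

### B The Distribution and the Share of Skilled Funds

Let $\mathcal W_1$ be the Wasserstein distance and let $\pi^+=P(a>0)$. Let $\mathcal P_L\subset\mathcal P$ contain the economies in which $a$ has a density bounded by $L$.

**Proposition III.2** *As $n\to\infty$,*
$$\inf_{\hat G}\sup_{\mathcal P}E\,\mathcal W_1(\hat G,G)\asymp\frac1{\sqrt{\log\log n}},\qquad
\inf_{\hat\pi}\sup_{\mathcal P_L}E|\hat\pi-\pi^+|\asymp\frac1{\sqrt{\log\log n}}. \tag{4}$$
*In particular, for every $T>0$, $G$ is consistently estimable from one benchmark path and is therefore identified.*

Proof. See Appendices A.3 and A.7. ■

No model of closures is needed for identification. Yet an accuracy $\varepsilon$ for the share of skilled funds requires $\exp\{\exp(c/\varepsilon^2)\}$ funds in the worst case. This holds for every positive hazard bound $\bar\kappa$, however small.

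### C Analysis of the Two Sources of Bias

#### C.1 Informed Flows with Random Exit

**Proposition III.3** *In addition to Assumptions 1–4, let $\tau$ be independent of $(\theta,\gamma,q,Y,F)$. For each $(j,k)$, there is a statistic $S$, computed from $\gamma$ and the paths of $(Y,q,F)$ on $[0,T]$, that has finite moments of all orders and satisfies*
$$E[S\mid\mathcal F_0]=\alpha_0^jb^k.$$
*Its average over surviving funds estimates $\mu_{jk}$ with root mean squared error at most $Cn^{-1/2}$, and is asymptotically normal given $F$. The same holds with $a$ in place of $\alpha_0$.*

Proof. See Appendix A.4. ■

Size need not be stationary, $T$ is fixed, and no reference model is used. The key is that regression weights may look ahead at the benchmark, although they may not look ahead at size.

#### C.2 The Role of the Benchmark

The condition on $\gamma$ cannot simply be dropped. The reason is the familiar one that competitive flows make returns unpredictable (Berk and Green (2004), Reuter and Zitzewitz (2021)).

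Take $\gamma=0$, $\sigma=1$, no exit, and $q_t=\int_0^t(1+s)^{-1}dY_s$. If $a=b=0$, then $Y$ is a Brownian motion. If instead $a\sim N(0,1)$ and $b=1$, then $q_t$ is the Kalman filter of $a$. In that case $Y$ is the innovation process, so it is again a Brownian motion. The two economies generate the same data.

## IV Conclusion

When benchmark returns move fund size, the distribution of skill is identified in our model even though flows and closures reflect private information. The two forms of selection have very different costs. Informed flows leave all moments estimable at the parametric rate. Informed exit roughly halves the exponent with each unit of weight.

The results assume continuous observation and independence across funds given the benchmark. They do not give point identification from monthly data. The lower bounds are worst cases, attained by closure rules that react quickly to returns. They show that accurate estimates of the share of skilled funds require further assumptions, on closures or on the distribution itself.

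## V Appendix

### A.1 Notation and basic bounds

Write $E_t=E[\cdot\mid\mathcal F_t]$, $I_t=1\{\tau>t\}$, and $\phi^{j,k}_t=\alpha_t^jb^k$. The processes (1)-(2) are defined on all of $[0,T]$, whether or not they are observed.

In A.1–A.4, $X=O(x)$ means that $\|X\|_p\le(Kp)^Kx$ for all $p\ge2$. The *index* $K\ge2$ depends only on $L,\bar\kappa,T$ and the weight. The following rules apply.

- Averages and conditional expectations preserve the index.
- A sum or product of two terms has index at most $2(K_1+K_2)$, by Hölder's inequality.
- A sum of $M$ martingale differences that are $O(x)$ is $O(\sqrt Mx)$ with index $K+1$, by Burkholder's inequality.

Let $0<h\le1$ and $t\le s\le t+h$. Assumptions 1 and 2 imply that $q_s-q_t$ and $Y_s-Y_t$ are $O(\sqrt h)$, and that
$$E_t(q_s-q_t)=\gamma(F_s-F_t)+O(h),\qquad
\phi_s^{j,k}=\phi_t^{j,k}-j\phi_t^{j-1,k+1}(q_s-q_t)+O(h). \tag{5}$$
The monomials and the Taylor remainder have index at most $C(j+k)$. Terms multiplied by $j=0$ are omitted.

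Assumption 3 gives $E_t(I_t-I_s)\le\bar\kappa h$. Suppose that $X=X_0+X_1$, where $X_0=O(1)$ is $\mathcal F_t$-measurable and $X_1=O(\sqrt h)$. The conditional Cauchy-Schwarz inequality, applied to $X_1$, yields
$$E_t[I_sX]=I_tE_t[X]+O(h). \tag{6}$$

The *cells* of an interval of length $h$ are its $M=\lceil1/h\rceil$ equal subintervals. Their length $\delta=h/M$ lies in $[h^2/2,h^2]$. We denote their left endpoints by $s_l$.

**Lemma V.1** *Let $\bar F=M^{-1}\sum_lF_{s_l}$, $Q=\sum_l(F_{s_l}-\bar F)^2$, and $z_l=(F_{s_l}-\bar F)/(Q\vee h)$. Then $z_l=O(\sqrt h)$, $\sum_lz_l=0$, and $\sum_lz_lF_{s_l}=1+O(h)$.*

Proof. The variable $Q$ is a weighted sum of independent $\chi_1^2$ variables. By the spectrum of the discrete Laplacian on a path, the weights are
$$\frac{\delta}{4\sin^2(\pi i/2M)}\ge\frac1{\pi^2i^2},\qquad 1\le i<M.$$
Let $p$ be an integer. If $4p<M$, then $Q\ge\chi^2_{4p}/(16\pi^2p^2)$, and $E(\chi^2_{4p})^{-p}\le1$. If $4p\ge M$, then $1/h\le4p$. Hence $1/(Q\vee h)=O(1)$. The claims follow because $0\le1-Q/(Q\vee h)\le h/(Q\vee h)$. ■

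### A.2 The nested estimator

A *$(j,k)$-statistic on $[t,t+h]$* is an observable, $\mathcal F_{t+h}$-measurable variable $S$ that vanishes when $\tau\le t$ and satisfies
$$E_tS=I_t\phi_t^{j,k}+O(\sqrt h),\qquad S=O\big(h^{-2^{w-2}}\big),\qquad w=j+2k. \tag{7}$$

**Lemma V.2** *For every weight $w\ge1$, such statistics exist on all subintervals of $[0,T]$ of length $h\le1$. Moreover, for $t\le s\le t+h$ with $s+2h\le T$, there is an observable, $\mathcal F_{s+2h}$-measurable $\bar S$ that vanishes when $\tau\le s$ and satisfies*
$$E_s\bar S=I_s\phi_t^{j,k}+O(h),\qquad\bar S=O\big(h^{1/2-2^{w-1}}\big). \tag{8}$$
*All indices are at most $C^w$.*

Proof. For $w=1$, take
$$S=(Y_{(t+h)\wedge\tau}-Y_{t\wedge\tau})/h.$$
Then $S=O(h^{-1/2})$ and $E_tS=h^{-1}\int_t^{t+h}E_t[I_s\alpha_s]ds$. So (7) follows from (5) and (6). We now give three constructions.

*(i) Regression on the benchmark.* Let $(j,k)$ have weight $w$, with $k\ge1$. Suppose that $(j+1,k-1)$-statistics $S_l$ exist on the cells of $[t,t+h]$. They have weight $w-1$. Set
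$$S=-\frac1{(j+1)\gamma}\sum_lz_lS_l.$$
Because $\delta\asymp h^2$, we have $S_l=O(h^{-2^{w-2}})$ and $E_{s_l}S_l=I_{s_l}\phi_{s_l}^{j+1,k-1}+O(h)$. The $z_l$ are $\mathcal F_0$-measurable. Hence
$$\sum_lz_l(S_l-E_{s_l}S_l)=O\big(\sqrt{Mh}\,h^{-2^{w-2}}\big),\qquad\sum_lz_lE_{s_l}S_l=O(h^{-1/2}),$$
which gives the second part of (7). By (5) and (6),
$$E_tS_l=I_t\big\{\phi_t^{j+1,k-1}-(j+1)\gamma\,\phi_t^{j,k}(F_{s_l}-F_t)\big\}+O(h).$$
Multiply by $z_l$, sum, and apply Lemma V.1. The remainders total $O(Mh^{3/2})=O(\sqrt h)$, which gives the first part of (7).

*(ii) Averaging.* Let $(j,k)$ have weight $w$. Suppose that $(j,k)$-statistics $S_l$ exist on the cells of $[s,s+h]$. If $j\ge1$, suppose also that a $(j-1,k+1)$-statistic $S'$ exists on $[s+h,s+2h]$. Set
$$\bar S=\frac1M\sum_lS_l+jDS',\qquad D=\frac1M\sum_l(q_{s_l}-q_t).$$
The variable $D$ is observed whenever $S'\ne0$. Both $S_l$ and $S'$ are $O(h^{-2^{w-1}})$, while $D=O(\sqrt h)$ and $E_{s_l}S_l=O(1)$. The martingale bound gives the second part of (8). By (5)–(7),
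$$E_s\Big[\frac1M\sum_lS_l\Big]=I_s\big\{\phi_t^{j,k}-j\phi_t^{j-1,k+1}E_sD\big\}+O(h),$$
$$E_s[DS']=E_s\big[I_{s+h}D\,\phi_t^{j-1,k+1}\big]+O(h)=I_s\phi_t^{j-1,k+1}E_sD+O(h).$$
The terms in $E_sD$ cancel in $E_s\bar S$, which proves (8).

*(iii) Multiplication by a return.* Let $\bar S$ satisfy (8) for $(w,0)$ with $s=t+h$. Set
$$S=\bar S\,(Y_{t+h}-Y_t)/h.$$
Then $S=O(h^{-2^{w-1}})$ and
$$E_tS=\alpha_t^w\,h^{-1}E_t[I_{t+h}(Y_{t+h}-Y_t)]+O(\sqrt h).$$
We decompose
$$I_{t+h}(Y_{t+h}-Y_t)=(Y_{(t+h)\wedge\tau}-Y_{t\wedge\tau})-1\{t<\tau\le t+h\}(Y_\tau-Y_t).$$
The first term has conditional mean $hI_t\alpha_t+O(h^{3/2})$. Since $Y$ is predictable, the second has conditional mean $E_t\int_t^{t+h}\kappa_uI_u(Y_u-Y_t)du=O(h^{3/2})$. Thus $S$ is a $(w+1,0)$-statistic on $[t,t+3h]$.

Assume now that (7) holds for all pairs of weight $w$. Construction (i) gives (7) for all pairs of weight $w+1$ with $k\ge1$. Construction (ii) then gives (8) at weight $w$. Construction (iii) gives the remaining pair $(w+1,0)$, which completes the induction.

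Each round applies the rules of A.1 a bounded number of times. Changing a window length by a constant factor costs at most $C^{2^w}$. The indices therefore satisfy $K_{w+1}\le C(K_w+2^w)$, so they grow at most geometrically. ■

### A.3 Upper bounds in Propositions III.1 and III.2

Let $\hat\mu_{jk}$ be the average of $\bar S$ over funds, with $t=s=0$. Given $F$, the summands are i.i.d. with mean $\mu_{jk}+O(h)$. Their expected conditional variance is at most $E\bar S^2$. Taking $h=\min(1,T/2)\,n^{-1/(2^w+1)}$, we obtain
$$\|\hat\mu_{jk}-\mu_{jk}\|_2\le e^{C^w}\big(h+n^{-1/2}h^{1/2-2^{w-1}}\big)\le e^{C_1^w}n^{-1/(2^w+1)}. \tag{9}$$
This is the upper bound in (3).

Multiplying $\bar S$ by powers of $q_0$ and expanding $a=\alpha_0+bq_0$, we can estimate $E[a^jb^k]$ with statistics of weight at most $2(j+k)$. Let $m=\lfloor c_1\log\log n\rfloor$. For small $c_1$ and large $n$, (9) shows that the largest error over $j+k\le m$ has expectation at most $e^{-\sqrt{\log n}}$.

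As in Wu and Yang (2020), we project these estimates on valid moment sequences. Among the laws with $\|\theta\|_p\le L\sqrt p$ for all $p\ge2$, let $\hat G$ minimize the largest discrepancy to within $1/n$. A countable dense family makes this choice measurable. Let $\Delta$ be the largest difference between moments of $\hat G$ and $G$ of degree at most $m$. Then $E\Delta\le3e^{-\sqrt{\log n}}$.

Put $U=\sqrt m/(e^2L)$. By Taylor's formula, for $|u|\le U$ the characteristic functions of $\hat G$ and $G$ differ by at most
$$\Delta(e^{2|u|}-1)+2\Big(\frac{eL|u|}{\sqrt{m+1}}\Big)^{m+1}\le\frac{|u|}U\Delta',\qquad\Delta'=\Delta e^{2U}+2e^{-m}. \tag{10}$$
Here $E\Delta'\le Ce^{-m}$.

Fix a probability density on $\mathbb R^2$ with a finite second moment and a Fourier transform supported in the unit disc. Smooth both laws with it at bandwidth $1/U$. This moves each law by at most $C/U$ in $\mathcal W_1$. By (10), the difference $f$ of the smoothed densities satisfies $|f|\le CU^2\Delta'$. Also $\int|x|^2|f|\le C$. Splitting $\int|x||f|$ at $|x|=U$ gives
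$$\mathcal W_1(\hat G,G)\le C/U+CU^5\Delta'.$$

On $\mathcal P_L$, Esseen's smoothing inequality and (10) bound the uniform distance between the two distribution functions of $a$ by $C\Delta'+CL/U$. Taking expectations proves both upper bounds in (4). ■

### A.4 Proof of Proposition III.3

Consider an interval $[t,t+h]$ with $h\le1$. On each cell, let $z_s=(F_s-\bar F)/\int(F_u-\bar F)^2du$, where the integral and the time average $\bar F$ are over that cell. Then $\int z_s\,ds=0$ and $\int z_sF_s\,ds=1$ on each cell. The denominator is a weighted sum of $\chi_1^2$ variables with weights $\delta^2/(\pi i)^2$, $i\ge1$. The argument of Lemma V.1 gives $z_s=O(\delta^{-3/2})$.

Define the observable variables
$$B=-\frac1{\gamma M}\int_t^{t+h}z_s\,dY_s,\qquad X=\frac1{\gamma M}\int_t^{t+h}z_sq_s\,ds.$$
By (1), $B-bX$ is a stochastic integral with respect to $W$. So $E_t[B-bX]=0$, and $B=O(h^{-2})$.

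By (2), $X-1$ is the average over cells of $\gamma^{-1}\int z_s(N_s-N_{s_l})ds$. Each term is $O(1)$ and has conditional mean $O(\sqrt\delta)$ given $\mathcal F_{s_l}$. Hence $X-1=O(\sqrt h)$.

Now split an interval $[t,t+\ell]$, $\ell\le1$, into consecutive pieces of length $h_i=2^{-i}\ell$. Let $(B_i,X_i)$ be the variables for piece $i$, and define
$$\hat b=\sum_{i\ge1}B_i\prod_{i'<i}(1-X_{i'}).$$
By Hölder's inequality, term $i$ has $L^p$ norm at most $(Kip)^{Ki}h_i^{-2}2^{-i(i-1)/4}$. The series therefore converges in every $L^p$, and the products tend to zero. The sum of the first $i$ terms equals $b\{1-\prod_{i'\le i}(1-X_{i'})\}$ plus martingale differences. It follows that $E_t\hat b=b$.

To estimate $a$, let $\bar q$ be the time average of $q$ on $[t,t+\ell]$, and compute $\hat b$ on the next interval. Then
$$\hat a=(Y_{t+\ell}-Y_t)/\ell+\bar q\,\hat b$$
satisfies $E_t\hat a=a$ and $E_t[\hat a-q_0\hat b]=\alpha_0$. Let $S$ be a product of $j+k$ such estimators on disjoint intervals. Iterated conditioning gives the stated mean, and Hölder's inequality gives the moments.

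By the independence of $\tau$, the survivors form an i.i.d. sample given $F$. Their number is binomial with success probability at least $e^{-\bar\kappa T}$. We set the estimate to zero if there are none. The risk bound and the conditional central limit theorem follow. ■

### A.5 Two tools for the lower bounds

In the baseline economy $P^0$, we set $q=F$ and $\sigma=1$, and draw $\theta$ from a law $G^0$. Exit is independent of everything else and has rate $\kappa_0=\bar\kappa/2$.

The law of $\theta$ given $F$ and $(Y_s)_{s\le t}$ is
$$\pi_t(d\theta)\propto\exp\Big(\int_0^t\alpha_s\,dY_s-\frac12\int_0^t\alpha_s^2\,ds\Big)G^0(d\theta).$$
Write $\pi_t(f)=\int f\,d\pi_t$, $\bar\alpha_t=\pi_t(\alpha_t)$, and $V_t=Y_t-\int_0^t\bar\alpha_s\,ds$. By the innovation theorem, $(F,V)$ is a planar Brownian motion in the natural filtration of $(F,Y)$. We apply Itô's formula in that filtration.

A *reweighting* is an adapted family $R_t(\theta)$, absolutely continuous in $t$, such that
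$$|R_t-1|\le\tfrac12,\qquad|\dot R_t|\le\bar\kappa/4,\qquad\pi_0(R_0)=1,\qquad\pi_t(\dot R_t)=0. \tag{11}$$
It defines a second economy $P^1$, with skill distribution $R_0G^0$ and hazard $\kappa_0-\dot R_t(\theta)/R_t(\theta)\in[0,\bar\kappa]$.

**Lemma V.3** *Let $\chi=E^0(\pi_T(R_T)-1)^2$, so that $\chi\le E^0(R_T(\theta)-1)^2$. If $n\chi\le1/2$, every estimator has, under $P^0$ or $P^1$, an expected error of at least one quarter of the distance between the two values of its target.*

Proof. Under $P^1$, given $\theta$ and the paths, the probability of surviving to $t$ is $e^{-\kappa_0t}R_t/R_0$. The likelihood ratio of skill and data is therefore $R_t-\dot R_t/\kappa_0$ for a fund that exits at $t$, and $R_T$ for a survivor. Integrating out $\theta$ and using (11), the likelihood ratio of the data is $\Lambda_{\tau\wedge T}$, where $\Lambda_t=\pi_t(R_t)$.

By (11) again, $\Lambda_t=E^0[R_T(\theta)\mid F,(Y_s)_{s\le t}]$. This is a martingale independent of $\tau$, so $E^0(\Lambda_{\tau\wedge T}-1)^2\le\chi$.

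Given $F$, relative entropy is at most the chi-square divergence and adds across funds. The law of $F$ is the same in both economies. Hence the relative entropy of the sample is at most $n\chi$. Pinsker's inequality bounds the total variation by $1/2$, and Le Cam's two-point argument concludes. ■

Let $\operatorname{sat}(y)=\max(-1,\min(y,1))$.

**Lemma V.4** *Let $\varrho,\vartheta>0$. Let $x$ be an Itô process with variance rate $s_t^2$ and drift $-2\varrho\operatorname{sat}(x_t/\vartheta)+e_t$, where $\operatorname{sgn}(x_t)e_t\le\varrho$. For $r\ge1$, the drift of $|x_t|^{r+1}/(r+1)$ is at most*
$$-\frac\varrho2|x_t|^r+\frac\varrho2\Big(\frac{rs_t^2}\varrho\Big)^r+2\varrho\vartheta^r.$$

Proof. By Itô's formula, the drift is at most $-\varrho|x|^r+2\varrho\vartheta^r+\frac r2|x|^{r-1}s^2$. Apply $y|x|^{r-1}\le y^r+|x|^r$ with $y=rs^2/\varrho$. ■

### A.6 Lower bound in Proposition III.1

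Fix the target pair $(j^*,k^*)$, of weight $w$. Constants may depend on $w$ and $\bar\kappa$. Let $\varepsilon$ be small and let $\vartheta=e^{-1/\varepsilon}$. We may assume $T\ge1$, since a shorter record contains less information.

*Construction.* Let $G^0$ be uniform on the grid
$$\Theta=\{(i_1/w,i_2/w):i_1,i_2\in\mathbb Z_{\ge0},\ i_1+i_2\le w\}.$$
Every function on $\Theta$ is the restriction of a unique polynomial of degree at most $w$. The functions $\phi_t^{j,k}=(a-bF_t)^jb^k$ with $j+k\le w$ thus form a basis at each date. Define the gaps
$$x_{j,k}(t)=\pi_t\big(\phi_t^{j,k}(R_t-1)\big).$$
Let $x$ be the vector of those with $1\le j+k\le w$.

Choose $R_0$ so that $x_{j^*,k^*}(0)=\varepsilon$, while $x_{0,0}$ and the other entries of $x$ start at zero. Define $\dot R_t$ by
$$\pi_t(\dot R_t)=0,\qquad\pi_t(\phi_t^{j,k}\dot R_t)=-2\varrho\operatorname{sat}(x_{j,k}/\vartheta),\quad1\le j+k\le w.$$
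We freeze $R$ at the first date $\zeta$ at which one of the following occurs:
$$t=\varepsilon^{1/4},\qquad|F_t|=1,\qquad\min_\theta\pi_t\{\theta\}=\frac1{2|\Theta|},\qquad|x|=\sqrt\varepsilon,\qquad|x_{0,0}|=\eta_0.$$
Before $\zeta$, the linear systems above have uniformly bounded inverses. So $R$ solves a pathwise Lipschitz differential equation, and
$$|\dot R_t|\le C\varrho,\qquad|R_t-1|\le C(|x|+|x_{0,0}|). \tag{12}$$
For small constants $\varrho$ and $\eta_0$, (11) holds. Both economies belong to $\mathcal P$, and their target moments differ by $\varepsilon$.

*Dynamics.* We have $d\pi_t\{\theta\}=\pi_t\{\theta\}(\alpha_t-\bar\alpha_t)dV$ and $d\alpha_t=-b\,dF$. For $1\le j+k\le w$ and $t<\zeta$, this gives
$$\begin{aligned}dx_{j,k}={}&(x_{j+1,k}-\bar\alpha x_{j,k})\,dV-jx_{j-1,k+1}\,dF\\&+\Big\{\tbinom j2x_{j-2,k+2}-2\varrho\operatorname{sat}(x_{j,k}/\vartheta)\Big\}dt.\end{aligned} \tag{13}$$
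Also $dx_{0,0}=(x_{1,0}-\bar\alpha x_{0,0})dV$.

A monomial of degree $w+1$ vanishes at the origin, which belongs to $\Theta$. Its expansion in the basis has no constant term, so its gap is at most $C|x|$. All volatilities in (13), and the first drift term, are therefore at most $C|x|\le C\sqrt\varepsilon$. Lemma V.4 applies for small $\varepsilon$.

*Decay of the gaps.* Fix $r\ge1$ and let $H_r=\sum|x_{j,k}|^{r+1}/(r+1)$, with the sum over the entries of $x$. The volatility terms in Lemma V.4 are at most $C|x|^{2r}$. For small $\varepsilon$, the drift of $H_r$ is thus at most $-\frac\varrho4\sum|x_{j,k}|^r+C\vartheta$. It follows that
$$E|x(\zeta)|^{r+1}+E\int_0^\zeta|x|^rdt\le C_r\varepsilon^{r+1}. \tag{14}$$
For $r=1$, the drift is also at most $-\varrho H_1/(2\sqrt\varepsilon)+C\vartheta$. Hence
$$E\big[|x(\zeta)|^2\,1\{\zeta=\varepsilon^{1/4}\}\big]\le C\exp(-\varrho\varepsilon^{-1/4}/2). \tag{15}$$

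*Descent through the weights.* For $1\le l\le w$, let
$$J_l=\sum_{j+2k=l}E\int_0^\zeta|x_{j,k}|^{2^l}dt.$$
By (14), $J_w\le C\varepsilon^{2^w+1}$.

A gap of weight $l<w$ starts at zero. By (13), its volatility involves only itself and gaps of weight $l+1$. Apply Lemma V.4 with $r=2^l$. The gap's own contribution, $C|x_{j,k}|^{2r}\le C\varepsilon|x_{j,k}|^r$, is absorbed by the negative term. We obtain $J_l\le C(J_{l+1}+\vartheta)$, and therefore $J_1\le C\varepsilon^{2^w+1}$. Gronwall's inequality then gives
$$Ex_{0,0}(\zeta)^2\le C\varepsilon^{2^w+1}. \tag{16}$$

*Conclusion.* Each of the other four ways of stopping has probability at most $C\varepsilon^{2^w+1}$. For $x_{0,0}$, use (16). For $x$, use (14) with $r+1=2(2^w+1)$. For $F$ and $\log\pi_t\{\theta\}$, the coefficients are bounded, so a move of fixed size before date $\varepsilon^{1/4}$ has probability at most $C\exp(-c\varepsilon^{-1/4})$.

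Together with (12), (15), and (16), this yields
$$\chi\le E^0(R_\zeta(\theta)-1)^2\le C\varepsilon^{2^w+1},$$
with $C$ independent of $T$. Take $\varepsilon=c\,n^{-1/(2^w+1)}$ with $c$ small, and apply Lemma V.3. ■

### A.7 Lower bounds in Proposition III.2

Under $G^0$, let $b=0$ and $a\sim N(0,1/2)$. Then $\pi_t=N(\bar\alpha_t,v_t)$, with $v_t=1/(2+t)$ and $d\bar\alpha_t=v_t\,dV$. The baseline and all its reweightings belong to $\mathcal P_L$. Choose the integer $w$ with $2\log n\le2^w<4\log n$. Constants now depend only on $\bar\kappa$ and $T$.

*Hermite coordinates.* Let $h_l$ be the Hermite polynomials, orthonormal for $Z\sim N(0,1)$. Put $h_{l,t}(a)=h_l((a-\bar\alpha_t)/\sqrt{v_t})$. For bounded $f$, let $\Psi(y,v)=Ef(y+\sqrt vZ)$. Then
$$\pi_t(h_{l,t}f)=\frac{v_t^{l/2}}{\sqrt{l!}}\,\partial_y^l\Psi(\bar\alpha_t,v_t). \tag{17}$$
Since $\partial_v\Psi=\frac12\partial_y^2\Psi$ and $\dot v=-v^2$, Itô's formula gives
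$$d\pi_t(h_{l,t}f)=\sqrt{(l+1)v_t}\,\pi_t(h_{l+1,t}f)\,dV-\tfrac12lv_t\,\pi_t(h_{l,t}f)\,dt. \tag{18}$$

Gaussian hypercontractivity states that $\|P(Z)\|_4\le3^{w/2}\|P(Z)\|_2$ for polynomials of degree at most $w$ (Janson (1997, Chapter 5)). By Hölder's inequality, $\|P(Z)\|_2\le3^w\|P(Z)\|_1$. The Hahn-Banach theorem then provides functions $\psi_l$ with
$$|\psi_l|\le3^w,\qquad E[h_j(Z)\psi_l(Z)]=1\{j=l\},\qquad0\le j,l<w.$$
Put $\psi_{l,t}(a)=\psi_l((a-\bar\alpha_t)/\sqrt{v_t})$.

*Construction.* Set
$$A=w3^w,\quad\varrho=\frac{\min(1,\bar\kappa)}{32A},\quad D=\frac{w2^w}\varrho,\quad\eta=\frac1{25e^2A^2D},\quad\lambda=\frac\varrho\eta.$$
The numbers $A$, $D$, and $1/\eta$ are at most $e^{Cw}$. Let
$$f(a)=\tfrac14\sin(\omega a),\qquad\omega^2=4(2+T)\log(2^w/\eta)\asymp w.$$
From (17) and the inequality $y^l/l!\le2^le^{y/2}$, we have
$$|\pi_t(h_{l,t}f)|\le2^{l/2}e^{-\omega^2v_t/4}\le\eta,\qquad l\le w,\ t\le T. \tag{19}$$

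Let $R_t=1+f+g_t$ and $x_l(t)=\pi_t(h_{l,t}(R_t-1))$, where
$$g_0=-\sum_{l<w}\psi_{l,0}\,\pi_0(h_{l,0}f),\qquad
\dot g_t=-\lambda g_t+\sum_{l<w}\psi_{l,t}\big\{\lambda\pi_t(h_{l,t}g_t)+u_l\big\}.$$
Here $u_0=0$ and $u_l=-2\varrho\operatorname{sat}(x_l/\vartheta)$ for $1\le l<w$, with $\vartheta$ chosen below. The equation is Lipschitz in the supremum norm, so Picard iteration gives a unique adapted solution. For $l<w$, it implies $x_l(0)=0$ and $\pi_t(h_{l,t}\dot R_t)=u_l$.

Freeze $R$ at $\zeta$, the earlier of $T$ and the first date at which $\max_{l<w}|x_l|=\eta$. Before $\zeta$, (19) shows that each term in braces is at most $4\lambda\eta$ in absolute value. Hence
$$|g_t|\le4A\eta\le\tfrac14,\qquad|\dot g_t|\le8A\varrho\le\bar\kappa/4,\qquad|x_w|\le5A\eta.$$
So $R$ is a reweighting.

*Descent through the moments.* By (18), before $\zeta$ we have
$$dx_l=\sqrt{(l+1)v_t}\,x_{l+1}\,dV+\big(u_l-\tfrac12lv_tx_l\big)dt,\qquad l<w.$$
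Let $J_l=E\int_0^\zeta|Dx_l|^{2^l}dt$. For $1\le l<w$, apply Lemma V.4 with $r=2^l$, noting that $rs_t^2/\varrho\le Dx_{l+1}^2$. After multiplying by $2D^r/\varrho$, we get
$$\frac{2D^r}{\varrho(r+1)}E|x_l(\zeta)|^{r+1}+J_l\le J_{l+1}+4T(D\vartheta)^r. \tag{20}$$
Moreover,
$$J_w\le T(5AD\eta)^{2^w}=T\xi,\qquad\xi=(D\eta)^{2^{w-1}}e^{-2^w}.$$
Choose $\vartheta$ so that the last terms in (20) sum to at most $T\xi$. The left side of (20) is then at most $2T\xi$ for every $l$. Since $D\eta<1$ and $r\le2^{w-1}$, Markov's inequality gives
$$P^0(|x_l(\zeta)|=\eta)\le T\varrho(r+1)\eta^{-1}e^{-2^w},\qquad1\le l<w.$$
For $l=0$, we have $Ex_0(\zeta)^2\le J_1\le2Te^{-2^w}$, so $P^0(|x_0(\zeta)|=\eta)\le2T\eta^{-2}e^{-2^w}$. Therefore
$$\chi\le Ex_0(\zeta)^2+P^0(\zeta<T)\le e^{Cw-2^w}=o(1/n).$$

*Separation.* We have $|g_0|\le A\eta=o(1/\omega)$. The function $\sin(\omega a)/\omega$ is 1-Lipschitz, so
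$$\mathcal W_1(R_0G^0,G^0)\ge\frac{1/8+o(1)}\omega.$$
Integration by parts shows that the two values of $\pi^+$ differ by
$$\frac1{4\sqrt\pi}\int_0^\infty\sin(\omega a)e^{-a^2}da+o(1/\omega)=\frac{1+o(1)}{4\sqrt\pi\,\omega}.$$
Since $\omega\asymp\sqrt{\log\log n}$, Lemma V.3 gives both lower bounds in (4). ■
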